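# A SHORT DETERMINANTAL PROOF OF THE OPTIMAL COUPLING FORMULA FOR ISOMETRIC PROJECTIONS OF HERMITIAN AND NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraikin, Nesterov, and Van Dooren determined the largest coupling between $k$-dimensional isometric projections of two square matrices, one of which is Hermitian. We give a short, self-contained proof of their theorem in all dimensions, for real and complex matrices. The proof expands one determinant whose modulus is at most one. It needs no optimality conditions, eigenvalue inequalities, or results on doubly stochastic matrices, and it has no case distinctions. When both matrices are normal, the same argument gives the exact optimum over complex isometries for every admissible $k$.

**Key words.** trace maximization, isometry, Hermitian matrix, normal matrix, matching, determinant

**AMS subject classifications.** 15A60, 15A42, 15A15

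## 1. Introduction

Two matrices of different sizes can be compared after both have been projected to a common dimension. For $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{n\times n}$, and $1\le k\le\min(m,n)$, Fraikin, Nesterov, and Van Dooren [3] proposed to maximize the *coupling*

$$
F(U,V)=\Re\operatorname{tr}\big((U^*AU)^*\,V^*BV\big) \tag{1.1}
$$

over $U\in\mathbb C^{m\times k}$ and $V\in\mathbb C^{n\times k}$ with $U^*U=V^*V=I_k$. They relate this problem to graph matching, to spectroscopy, and to the generalized numerical range. An algorithm for it is studied in [4], and variants are surveyed in [2].

Their main theorem on the optimal value [3, Theorem 4.1] concerns a Hermitian $A$ and an arbitrary $B$. It says that the maximum is found by pairing $k$ eigenvalues of $A$ with $k$ eigenvalues of $(B+B^*)/2$ so that the sum of the products is as large as possible. Every pairing is realized by eigenvectors. The whole difficulty is to show that no other $U$ and $V$ do better.

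We prove this by using the fact that pairings also index the terms of a determinant. Given $U$ and $V$, we rotate each entry of $UV^*$ in the complex plane, at a speed equal to the corresponding product of eigenvalues. A determinant then produces a trigonometric sum whose frequencies are the values of the pairings and whose derivative at zero gives the coupling. The sum has its largest modulus at zero, and this implies the theorem.

The argument does not use the order of the eigenvalues. It therefore also solves the complex problem for two normal matrices, for which [3] gives the optimum when $k=1$ or $k=m=n$ and an upper bound otherwise.

Section 2 fixes the notation, and section 3 reviews the known approaches. Section 4 contains the proofs, which use nothing from section 3. Section 5 concludes.

## 2. Notations

This section collects the definitions and the elementary facts used below. We write $i=\sqrt{-1}$ and $\|Y\|_F^2=\operatorname{tr}(Y^*Y)=\sum_{p,q}|Y_{pq}|^2$.

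**2.1. Isometries.** A matrix $U$ with $U^*U=I_k$ is an *isometry*, and $U^*AU$ is then an *isometric projection* of $A$. For isometries $U\in\mathbb C^{m\times k}$, $V\in\mathbb C^{n\times k}$ and any $Y\in\mathbb C^{m\times n}$, we have $\|UV^*\|_F^2=k$ and $\|U^*YV\|_F\le\|Y\|_F$.

**2.2. Matchings and minors.** A *matching* is a set $\mu=\{(p_1,q_1),\dots,(p_k,q_k)\}$ of exactly $k$ positions of an $m\times n$ matrix, no two in the same row or column. Its *weight* for $C\in\mathbb R^{m\times n}$ is

$$
C(\mu)=\sum_{(p,q)\in\mu}C_{pq}.
$$

By the Cauchy–Binet formula, $\det(U^*YV)$ is a linear combination of the $k\times k$ minors of $Y$, with coefficients depending only on $U$ and $V$. Expanding these minors gives

$$
\det(U^*YV)=\sum_\mu d_\mu\prod_{(p,q)\in\mu}Y_{pq}, \tag{2.1}
$$

where the numbers $d_\mu$ do not depend on $Y$. Their values will not be needed.

## 3. Known results

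We recall the original proof and two other routes that can be assembled from the literature. We have not seen the latter two written out for (1.1), but they are the natural points of comparison.

**3.1. Critical points.** The proof in [3] takes a maximizer, introduces two matrices of Lagrange multipliers, shows that they coincide, and diagonalizes them. When $A$ is Hermitian, the projections of $A$ and $B+B^*$ are found to commute and are diagonalized together. Columns of $U$ and $V$ with a nonzero multiplier are then eigenvectors, while columns with a zero multiplier need a separate replacement argument. Normal matrices are treated by other means: linear programming for $k=1$ and Birkhoff's theorem for $k=m=n$.

**3.2. Trace principles.** Liang, Wang, Zhang, and Li [7, Corollary 2.1] compute the maximum of $\operatorname{tr}(DU^*AU)$ over one isometry $U$, for Hermitian $A$ and $D$. Two successive applications give the Hermitian theorem of [3]. Their proof combines Schur's majorization theorem, summation by parts, and Cauchy's interlacing theorem, and it separates the eigenvalues of $D$ by sign.

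**3.3. Doubly stochastic matrices.** For two normal matrices and $k=m=n$, Hoffman and Wielandt [5] write the objective as a linear function of the numbers $|X_{pq}|^2$, with $X$ unitary, and apply Birkhoff's theorem. Wilkinson [10] gives a proof without direct appeal to linear programming. For general $k$, Birkhoff's theorem can be replaced by the description of the convex hull of the subpermutation matrices of rank $k$, due to Mendelsohn and Dulmage [8].

We keep the first step of [5]. The inequality of Lemma 4.1 below also follows from [8]. Our contribution is its direct proof, which we have not found elsewhere.

## 4. The optimal coupling

We first prove one inequality for arbitrary real weights. The Hermitian and normal cases correspond to two choices of these weights.

### 4.1. The basic inequality

**Lemma 4.1.** *Let $U\in\mathbb C^{m\times k}$ and $V\in\mathbb C^{n\times k}$ be isometries, and let $X=UV^*$. For every $C\in\mathbb R^{m\times n}$,*

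$$
S:=\sum_{p,q}C_{pq}|X_{pq}|^2\;\le\;\max_\mu C(\mu).
$$

*Proof.* Adding a constant $c$ to all entries of $C$ adds $kc$ to both sides, so we may assume that $\max_\mu C(\mu)=0$. For real $t$, put

$$
X(t)=\big[X_{pq}\,e^{itC_{pq}}\big],\qquad g(t)=\det\big(U^*X(t)V\big).
$$

Since $U^*X(0)V=I_k$, we have $g(0)=1$ and

$$
g'(0)=\operatorname{tr}\big(U^*X'(0)V\big)=\operatorname{tr}\big(X^*X'(0)\big)=iS.
$$

The $k$ squared singular values of $U^*X(t)V$ have product $|g(t)|^2$ and sum at most $\|X(t)\|_F^2=k$. Hence $|g(t)|\le1$ by the arithmetic–geometric mean inequality.

By (2.1), $g(t)=\sum_\mu a_\mu e^{itC(\mu)}$ for some constants $a_\mu$. With $r_\mu=\Re a_\mu$, the preceding facts give

$$
\sum_\mu r_\mu C(\mu)=S,\qquad
\sum_\mu r_\mu\big(1-\cos (tC(\mu))\big)=1-\Re\,\frac{g(t)+g(-t)}2\;\ge\;0 .
$$

Divide the inequality by $t^2$ and integrate, using

$$
\int_0^\infty\frac{1-\cos\omega t}{t^2}\,dt=\frac\pi2\,|\omega|\qquad(\omega\in\mathbb R). \tag{4.1}
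$$

We obtain $\sum_\mu r_\mu|C(\mu)|\ge0$. Since every $C(\mu)\le0$, this says that $-S\ge0$. $\square$

The value $\pi/2$ plays no role. It suffices that the integral is a positive constant times $|\omega|$, which the substitution $s=|\omega|t$ shows.

*Remark 1.* The ingredients have classical sources. Bounding the exponents in a determinant by the largest weight of a matching goes back to Jacobi, and Murota [9] uses this for minors of order $k$. Formula (4.1) is the usual device for recovering a first absolute moment from a characteristic function (see, e.g., [1]). Here it is applied to coefficients $r_\mu$ that may be negative. When the weights $C(\mu)$ are integers, $g(-t)$ is a polynomial in $e^{it}$, and the last step is a weak form of Jack's lemma [6] on the derivative at a point of maximum modulus.

### 4.2. Case of one Hermitian matrix

The following statement is [3, Theorem 4.1], together with its real version.

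**Theorem 4.2.** *Let $A\in\mathbb C^{m\times m}$ be Hermitian, let $B\in\mathbb C^{n\times n}$ be arbitrary, and let $1\le k\le\min(m,n)$. Denote by $\alpha_1,\dots,\alpha_m$ the eigenvalues of $A$ and by $\beta_1,\dots,\beta_n$ those of $B+B^*$. Then*

$$
\max_{U^*U=V^*V=I_k}F(U,V)=\frac12\max_{\pi_1,\pi_2}\sum_{l=1}^k\alpha_{\pi_1(l)}\beta_{\pi_2(l)}, \tag{4.2}
$$

*where $\pi_1$ and $\pi_2$ range over the permutations of $\{1,\dots,m\}$ and $\{1,\dots,n\}$. The maximum is attained by isometries whose columns are eigenvectors of $A$ and of $B+B^*$, respectively. If $A$ and $B$ are real, these isometries can be taken real.*

*Proof.* Let $H=(B+B^*)/2$ and $X=UV^*$. Since $U^*AU$ is Hermitian,

$$
F(U,V)=\operatorname{tr}(U^*AU\,V^*HV)=\operatorname{tr}(AXHX^*).
$$

In orthonormal eigenbases of $A$ and $H$, chosen real if $A$ and $B$ are real, this becomes

$$
F(U,V)=\frac12\sum_{p,q}\alpha_p\beta_q|X_{pq}|^2 .
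$$

Lemma 4.1 with $C_{pq}=\alpha_p\beta_q/2$ bounds this by the right-hand side of (4.2). Equality holds when, for optimal $\pi_1$ and $\pi_2$, the $l$th columns of $U$ and $V$ are the basis vectors numbered $\pi_1(l)$ and $\pi_2(l)$. $\square$

### 4.3. Case of normal matrices

**Theorem 4.3.** *Let $A\in\mathbb C^{m\times m}$ and $B\in\mathbb C^{n\times n}$ be normal, with eigenvalues $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_n$, and let $1\le k\le\min(m,n)$. Then, over complex isometries and with $\pi_1,\pi_2$ as above,*

$$
\max_{U^*U=V^*V=I_k}F(U,V)=\max_{\pi_1,\pi_2}\sum_{l=1}^k\Re\big(\overline{\alpha_{\pi_1(l)}}\,\beta_{\pi_2(l)}\big). \tag{4.3}
$$

*Proof.* In orthonormal eigenbases of $A$ and $B$, with $X=UV^*$,

$$
F(U,V)=\Re\operatorname{tr}(A^*XBX^*)=\sum_{p,q}\Re(\overline{\alpha_p}\,\beta_q)\,|X_{pq}|^2 .
$$

Lemma 4.1 gives the upper bound, and basis vectors attain it as before. $\square$

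For $k=1$ and for $k=m=n$, we recover Theorems 4.4 and 4.5 of [3], the former in the form given on the right of [3, (4.20)]. For other dimensions, (4.3) replaces the upper bound [3, (4.25)], which matches real and imaginary parts separately, by the exact value.

*Example 1.* Let $A=B=\operatorname{diag}(1,1,i,i)$ and $k=2$. The optimum (4.3) equals $2$, whereas the bound [3, (4.25)] equals $4$.

### 4.4. Summary of the approaches

Table 4.1 lists what each approach needs beyond the spectral theorem. The second and third are brief only when their underlying theorems are quoted, and those theorems already solve an extremal problem about eigenvalues or matchings. The facts quoted in the proof of Lemma 4.1 come from a first course in linear algebra and calculus, and none of them solves such a problem.

**Table 4.1.** *Routes to the optimal coupling.*

| Approach | Rests on | Cases covered |
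|---|---|---|
| Critical points [3] | Lagrange conditions on two Stiefel manifolds, simultaneous diagonalization, treatment of zero multipliers | One matrix Hermitian |
| Trace principle [7], used twice | Schur majorization, Cauchy interlacing, summation by parts, separation of signs | One matrix Hermitian |
| Convex hull [5], [8] | Birkhoff's theorem extended to matchings of size $k$ | One Hermitian, or both normal |
| Lemma 4.1 | Expansion and derivative of a determinant, arithmetic–geometric mean inequality, integral (4.1) | One Hermitian, or both normal |

## 5. Conclusion

When one matrix is Hermitian, or when both are normal and complex isometries are allowed, the optimal coupling is the largest weight of a matching between two spectra. Both results follow from the bound $|g(t)|\le g(0)$ for one determinant. The dimensions and the signs, multiplicities, and order of the eigenvalues need no separate attention.

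For two arbitrary matrices, the coupling need not be a weighted sum of the numbers $|X_{pq}|^2$, and our argument does not determine its maximum. We have not addressed that case or the iterative algorithm proposed for it in [3].
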